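# Distributed Linear-Quadratic Control with Sparse Information: When Can Nonlinearity Lower the Finite-Horizon Cost per Node?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) have been proposed as distributed controllers because the optimal distributed controller of a linear system may be nonlinear. This paper determines on which large networks nonlinearity can lower the cost per node. The horizon is fixed, the plant has bounded norm, and the information pattern is sparse but otherwise arbitrary. We introduce a signaling index, an entrywise $\ell_4$ measure of the closed-loop couplings that violate partial nestedness. We prove that linear controllers are asymptotically optimal among all measurable controllers, for all uniformly well-conditioned quadratic costs and Gaussian disturbances, if and only if this index tends to zero. The violating couplings need not be small in norm, of low rank, or random. For Lipschitz controllers such as GNNs, we bound the advantage over linear controllers with memory by a power of the index, even without process noise. As an application, we identify the limiting optimal cost of a random-spectrum model on locally tree-like regular graphs, and show that graph filters with memory approach it.

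## 1 Introduction

The optimal controller of a linear system with a quadratic cost is linear when one unit observes the whole state. In a network system, each component acts on the small part of the state that reaches it. Witsenhausen showed that the optimal controller can then be nonlinear [2], and the best linear controller can be worse by an arbitrarily large factor [3].

This led Gama and Sojoudi to parametrize distributed controllers by GNNs [1]; recurrent versions appear in [4]. In the experiments of [1], however, the GNN improves on a linear graph filter by only about one percent. Witsenhausen's example involves two agents, whereas GNNs are intended for very many. It is therefore natural to ask which large networks allow a nonlinear gain proportional to their size.

The classical conditions are exact. Linear controllers are optimal under partial nestedness [5], and their design is convex under quadratic invariance [6]. For sparsity constraints, both require certain couplings in the plant to vanish, and the approximations in [7] restore this by changing the information pattern. Other results concern a small coupling parameter [8], coupling through a population average [9, 10], or the scalar problem of Witsenhausen [11]. Linear controllers can also approach the centralized cost when the communication radius grows [12], and graph filters describe the optimal response of graph-symmetric plants [13]. These works leave open the case of a fixed communication radius and a general plant in which every node is strongly influenced by distant ones.

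This paper settles that case for a fixed horizon, a plant of bounded norm, and sparse information. The contributions are:

**(C1)** We define a signaling index $\delta$. As $\delta\to0$, linear controllers become optimal among all measurable controllers, uniformly in the network size, for well-conditioned costs and Gaussian disturbances.

**(C2)** We prove the converse. If $\delta$ stays away from zero, then for some well-conditioned cost and disturbance, nonlinear control saves a fixed amount per node.

**(C3)** We show that every Lipschitz controller costs as much as an admissible linear controller plus a nonnegative term, up to a power of $\delta$. This needs no process noise. For contractive plants it gives a bound for the infinite-horizon cost of [1].

**(C4)** We estimate $\delta$ in three classes of networks. One shows that uniformly small couplings do not suffice. In another, with random spectra, graph filters with memory are asymptotically optimal among all distributed controllers.

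The idea that local disorder in a highly connected medium averages to a local linear term comes from physics [14, 15]. It also underlies universality results for message passing [16, 17], which analyze a given iteration and do not optimize over controllers designed for the plant. Our interpolation is in the spirit of the Polchinski flow [18]. The reduction from measurable to smooth controllers combines Marton's coupling [19], subsequence splitting [20] and dithering [21]. The converse adapts the quantization strategy of [3].

Section 2 formulates the problem and Section 3 defines the index. Section 4 states the main results, Section 5 treats the examples, and Section 6 concludes. All proofs are in the appendices.

## 2 The Linear-Quadratic Problem

Consider $N$ nodes, each with a state and an input of fixed dimension, evolving as

$$x(t+1)=Ax(t)+Bu(t)+w(t+1),\qquad x(0)=w(0), \tag{1}$$

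where the $w(t)$ are independent centered Gaussian vectors. The model of [1] has $w(t)=0$ for $t\ge1$. The cost per node is

$$J=\frac1N\,\mathbb E\Big[\sum_{t=0}^{T}x(t)^\top\bar Qx(t)+\sum_{t=0}^{T-1}u(t)^\top\bar Ru(t)\Big]. \tag{2}$$

Stack the states in a vector $y$ and the inputs in a vector $u$. Then (1)–(2) take the form

$$y=z+Gu,\qquad z\sim\mathcal N(0,\Sigma),\qquad J=\frac1N\,\mathbb E\,|P_1z+P_2u|^2, \tag{3}$$

where $z$ is the uncontrolled trajectory and $G$ has blocks $G_{tt'}=A^{t-t'-1}B$ for $t>t'$.

We work with the general form (3). The coordinates of $y$ are *observations* $a,b,\dots$, with times in $\{0,\dots,T\}$. The coordinates of $u$ are *actions* $\alpha,\beta,\dots$, with times in $\{0,\dots,T-1\}$. We require $G_{a\alpha}=0$ unless $t(a)>t(\alpha)$. Action $\alpha$ has access to a set $I(\alpha)$ of observations whose times are at most $t(\alpha)$. A *network* is the triple $(N,G,I)$, and a *task* is the triple $(\Sigma,P_1,P_2)$.

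A *controller* $\Phi$ is a family of Borel functions $u_\alpha=\Phi_\alpha(y_{I(\alpha)})$. It may be designed with full knowledge of the network and the task. The linear controllers are $u=Ky$ with $K$ in

$$\mathcal K=\{K:\ K_{\alpha a}=0\text{ whenever }a\notin I(\alpha)\}.$$

Write $J^\star=\inf_\Phi J(\Phi)$ and $J^\star_{\rm lin}=\inf_{K\in\mathcal K}J(K)$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$ denote the spectral, Frobenius and entrywise $\ell_4$ norms.

**Definition 1 (Bounded and regular problems).** Let $\Lambda\ge1$. A network is *$\Lambda$-bounded* if:

- $T\le\Lambda$ and $\|G\|\le\Lambda$;
- there are at most $\Lambda N$ observations and at most $\Lambda N$ actions;
- each $I(\alpha)$ has at most $\Lambda$ elements, and each observation lies in $I(\alpha)$ for at most $\Lambda$ actions $\alpha$.

A task is *$\Lambda$-bounded* if $\|\Sigma\|,\|P_1\|,\|P_2\|\le\Lambda$. It is *$\Lambda$-regular* if also $\Sigma\succeq\Lambda^{-1}I$ and $P_2^\top P_2\succeq\Lambda^{-1}I$.

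The information must be sparse, but the plant may be dense. The main example is a communication graph $\mathcal G$ on which the nodes have memory and exchange messages $\kappa$ times per step:

$$u_i(t)\text{ has access to }x_j(t')\iff t'\le t\ \text{ and }\ \operatorname{dist}_{\mathcal G}(i,j)\le\kappa(t-t'+1). \tag{4}$$

If the degrees and all matrix norms are bounded, then (1), (2) and (4) are $\Lambda$-bounded with $\Lambda$ independent of $N$. The task is regular if $\bar R$ and the covariances of all $w(t)$ are uniformly positive definite.

## 3 Graph Neural Networks and Signaling

### 3.1 Graph filters and graph neural networks

Let $S$ be a matrix of bounded norm supported on a bounded-degree graph $\mathcal G$. The GNN of [1] is a cascade of layers

$$X_\ell=\sigma\Big(\sum_{k\le K_\ell}S^kX_{\ell-1}H_{\ell k}\Big)$$

applied to the current state. If $\sum_\ell K_\ell\le\kappa$, it is a controller for (4). With fixed weights and a Lipschitz activation, its components are Lipschitz uniformly in $N$. With $\sigma=\tanh$, their Hessians are uniformly bounded as well.

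For scalar nodes, a *graph filter with memory* is a linear controller

$$u(t)=\sum_{t'\le t}h_{tt'}(S)\,x(t'),\qquad \deg h_{tt'}\le\kappa(t-t'+1), \tag{5}$$

where the $h_{tt'}$ are polynomials. It also uses $\kappa$ exchanges per step, since each node can store its entries of $S^kx(t')$ and advance $k$ by $\kappa$ at every step. Its number of coefficients does not depend on $N$.

### 3.2 The signaling index

Call a pair $(a,\beta)$ *nested* if $I(\beta)\subseteq I(\alpha)$ for every $\alpha$ with $a\in I(\alpha)$. In words, whoever sees $y_a$ already knows everything on which $u_\beta$ was based. Under (4), the triangle inequality shows that

$$\big(x_i(t),u_j(t')\big)\text{ is nested if }t>t'\text{ and }\operatorname{dist}_{\mathcal G}(i,j)\le\kappa(t-t'-1). \tag{6}$$

For a matrix $W$ indexed like $G$, write $W=W^\parallel+W^\perp$, where $W^\parallel$ keeps the nested entries. For a matrix $Z$ indexed like a gain, write $Z=Z^\parallel+Z^\perp$, where $Z^\parallel\in\mathcal K$ keeps the entries with $a\in I(\alpha)$. The definition of nested pairs gives

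$$KW^\parallel K'\in\mathcal K\qquad\text{for all }K,K'\in\mathcal K. \tag{7}$$

The closed-loop maps of a gain $K$ are

$$Q(K)=K(I-GK)^{-1},\qquad W(K)=G(I-KG)^{-1}=G+GQ(K)G .$$

The first maps $z$ to $u$. The second maps a perturbation of the actions to the observations.

**Definition 2 (Signaling index).** The signaling index of a network is

$$\delta=\max_{K\in\mathcal K,\ \|K\|\le1}\ N^{-1/4}\,\big\|W(K)^\perp\big\|_4 .$$

One has $\delta=0$ exactly when $G^\perp=0$, which is quadratic invariance. The fourth power makes a small index a much weaker requirement than a small $G^\perp$. A row with $D$ entries of size $D^{-1/2}$ has unit energy, but contributes only $1/D$ to the sum of fourth powers. The index thus counts individually strong channels that bypass the information pattern, including those that the nodes can create by relaying.

## 4 Optimality of Linear Controllers

### 4.1 Arbitrary controllers

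The main result is that the index decides whether nonlinearity can matter.

**Theorem 1 (Necessary and sufficient condition).** *Fix $\Lambda\ge1$.*

*(a) For every $\varepsilon>0$ there are $\delta_0>0$ and $L<\infty$, depending only on $\Lambda$ and $\varepsilon$, with the following property. For every $\Lambda$-bounded network with $\delta\le\delta_0$ and every $\Lambda$-regular task, some $K\in\mathcal K$ with $\|K\|\le L$ satisfies*

$$J(K)\le J^\star+\varepsilon .$$

*(b) For every $\delta_0>0$ there are $\varepsilon>0$ and $\Lambda'<\infty$, depending only on $\Lambda$ and $\delta_0$, with the following property. Every $\Lambda$-bounded network with $\delta\ge\delta_0$ has a $\Lambda'$-regular task for which*

$$J^\star\le J^\star_{\rm lin}-\varepsilon .$$

*Consequently, along a sequence of $\Lambda$-bounded networks, $J^\star_{\rm lin}-J^\star\to0$ for every uniformly regular sequence of tasks if and only if $\delta\to0$.*

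*Proof.* See Appendix C. ∎

Part (a) covers discontinuous and unbounded strategies that differ from node to node. It assumes no symmetry or randomness of the plant. Its proof uses compactness and gives no explicit value of $\delta_0$.

Part (b) shows that the condition cannot be weakened if all tasks are to be covered. The task it constructs has the general form (3), and need not have white noise or the cost (2). A large index therefore does not imply a nonlinear gain for every particular task.

### 4.2 GNN controllers

For Lipschitz controllers there is an explicit rate, and $\Sigma$ may be singular. Let $u^\Phi$ and $u^K$ be the actions produced by $\Phi$ and $K$ from the same $z$.

**Theorem 2 (Equivalent linear controller).** *Consider a $\Lambda$-bounded network and task, and a controller $\Phi$ whose components are $L$-Lipschitz. There is $K\in\mathcal K$, not depending on $P_1$ or $P_2$, such that $\|K\|\le C$ and*

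$$\Big|J(\Phi)-J(K)-\frac1N\,\mathbb E\,\big|P_2(u^\Phi-u^K)\big|^2\Big|\le C\,\delta^{1/(T+1)}, \tag{8}$$

*where $C$ depends only on $\Lambda$ and $L$. If the components are also $C^2$ with Hessians of norm at most $L$, the right-hand side can be replaced by $C\delta$.*

*Proof.* See Appendix B. ∎

When $\delta$ is small, whatever a GNN does beyond its equivalent linear controller only adds to the cost.

For the pattern (4), the gain $K$ may use memory even if the GNN does not. The theorem does not compare a memoryless GNN with a memoryless filter unless the memoryless pattern itself has a small index. That fails, for instance, when $B=I$ and $T\ge2$, because each node can then signal to its own future self.

The next result concerns the noise-free, infinite-horizon cost of [1]. Denote this cost per node by $J_\infty$, and let $\delta_T$ be the index of (1) and (4) at horizon $T$.

**Corollary 3 (Infinite horizon).** *Let $w(t)=0$ for $t\ge1$, $\|A\|\le\rho<1$ and $\bar Q\succeq\Lambda^{-1}I$. Let the local dimensions, the degrees, and the norms of $B,\bar Q,\bar R,\operatorname{Cov}x(0)$ be at most $\Lambda$. For every controller $\Phi$ obeying (4) with $L$-Lipschitz components, and every $T\ge1$, a linear controller $K$ obeying (4) satisfies*

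$$J_\infty(K)\le J_\infty(\Phi)+C/T+C_T\,\delta_T^{1/(T+1)}.$$

*Here $C$ depends only on $\Lambda,\rho$, and $C_T$ only on $\Lambda,L,\kappa,T$.*

*Proof.* See Appendix B. ∎

If $\delta_T\to0$ for each $T$ as the network grows, then GNNs of fixed architecture and bounded weights have no asymptotic advantage in this setting either.

## 5 Examples

In this section the nodes are scalar, the dynamics are (1), the pattern is (4), and $\mathcal G$ has bounded degree.

**Example 1: Many weak physical links.** Let $\mathcal H$ be a second graph on the same nodes, of arbitrary degree, sharing no edge with $\mathcal G$.

**Proposition 4 (No short cycles).** *Let $A=A_0+A_1$ and $B=B_0+B_1$. Suppose that $A_0$ vanishes beyond distance $\kappa$ in $\mathcal G$, that $B_0$ is diagonal, and that $A_1,B_1$ are supported on the edges of $\mathcal H$ with entries of modulus at most $\varepsilon\le1$. If no edge of $\mathcal H$ lies on a cycle of $\mathcal G\cup\mathcal H$ of length at most $2(\kappa+1)T$, then $\delta\le C\sqrt\varepsilon$, where $C$ depends only on $T$ and on bounds for $\|A\|,\|B\|$.*

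*Proof.* See Appendix D. ∎

For instance, take a regular bipartite graph of large girth. Assign a few perfect matchings to $\mathcal G$ and the remaining $D$-regular graph to $\mathcal H$. By [22], the edges of $\mathcal H$ can be given weights $\pm D^{-1/2}$ so that the resulting matrix $B_1$ has norm at most $2$. For $T\ge2$ one then has $\|G^\perp\|_F^2\ge N$, so nestedness fails by a fixed amount at every node. Still, linear controllers become optimal for uniformly regular tasks as $D\to\infty$.

**Example 2: Focusing.** Small entries of $G$ are not enough.

**Proposition 5 (Hadamard coupling).** *Let $N=2^n$, $T\ge3$, $A=0$, and let $B$ be the orthogonal Walsh–Hadamard matrix. All entries of $G$ have modulus at most $N^{-1/2}$, but $\delta^4\ge1-O(1/N)$.*

*Proof.* See Appendix D. ∎

By Theorem 1(b), this network has a task on which nonlinearity saves a fixed amount per node. Minor variants of the same matrix behave like random orthogonal matrices under first-order methods [17]. Control differs because the nodes can choose signs that focus a dispersed signal on one receiver.

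**Example 3: Random spectra.** In the experiments of [1], $A$ and $B$ have the eigenvectors of $S$ and random eigenvalues. We solve a variant in which the eigenvectors are mixed within narrow frequency bands.

Let $\mathcal G_N$ be $d$-regular graphs, $d\ge2$, with $o(N)$ cycles of each fixed length. Rings and typical random regular graphs qualify. Let $S$ be the adjacency matrix divided by $d$. Its spectral distribution tends to the rescaled Kesten–McKay law $\mu$, which has a positive density on an interval [23].

Order an orthonormal eigenbasis of $S$ by eigenvalue, and cut it into $R$ consecutive *bands* of size $\lfloor N/R\rfloor$. Rotate each band by an independent Haar orthogonal matrix, and leave the remaining vectors unchanged. Call the resulting basis $V$, and set

$$A=p(S)+V\operatorname{diag}(\varphi_k)V^\top,\qquad B=V\operatorname{diag}(\psi_k)V^\top .$$

Here $p$ is a polynomial of degree at most $\kappa$. The pairs $(\varphi_k,\psi_k)$ are independent of $V$ and i.i.d. with a compactly supported law $\nu$. Take $\bar Q=\bar R=I$ and $w(t)\sim\mathcal N(0,I)$.

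For a filter $h$ as in (5), consider the one-node system with coefficients $p(\lambda)+\varphi$ and $\psi$, controlled by the gains $h_{tt'}(\lambda)$. Let $j(h)$ be its cost (2), averaged over $(\lambda,\varphi,\psi)\sim\mu\otimes\nu$. Put $j^\star=\inf_hj(h)$.

**Theorem 6 (Optimality of graph filters).** *Fix $d,\kappa,T,p,\nu$. Almost surely, for every filter $h$,*

$$\lim_{R\to\infty}\limsup_{N\to\infty}\Big(\delta+|J^\star-j^\star|+|J(h)-j(h)|\Big)=0 .$$

*Proof.* See Appendix D. ∎

The infimum $J^\star$ ranges over all measurable controllers, which may be tailored to each node and to the realized $A$ and $B$. In this model, linearity, weight sharing and independence of the network size all cost nothing in the limit. The design problem reduces to minimizing the polynomial $j$, whose number of variables does not depend on $N$.

## 6 Conclusion

Over a fixed horizon, with sparse information and a bounded plant, nonlinearity can lower the cost per node for some regular task exactly when the closed loop can contain order $N$ strong non-nested channels. When it cannot, a GNN is matched by a linear controller with the same information pattern.

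The constants grow quickly with the horizon, so the results make no numerical prediction at the sizes simulated in [1]. Open questions include the infinite-horizon average cost, an explicit rate in Theorem 1(a), and the complexity of computing $\delta$.

## Appendix A. Auxiliary Results

Unless stated otherwise, $C$ denotes constants depending only on $\Lambda$ and, where present, $L\ge1$. A matrix indexed like a gain is *causal* if its entry $(\alpha,a)$ vanishes whenever $t(a)>t(\alpha)$.

For causal $K$ we have $(GK)^{T+1}=0$ and $(KG)^{T}=0$. Hence $(I\pm GK)^{-1}$ and $(I\pm KG)^{-1}$ are polynomials in $K$, with norms bounded in terms of $\Lambda$ and $\|K\|$. Moreover,

$$Q(K)-Q(K')=(I-K'G)^{-1}(K-K')(I-GK)^{-1}. \tag{9}$$

The norm of a matrix in $\mathcal K$ is at most $\Lambda$ times the largest modulus of its entries.

**Lemma 7 (Gains of any size).** *If $K\in\mathcal K$ and $\|K\|\le L$, then $\|W(K)^\perp\|_4\le C\delta N^{1/4}$.*

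*Proof.* The map $\theta\mapsto W(\theta K/L)^\perp$ is a polynomial of degree less than $T$. Its $\ell_4$ norm is at most $\delta N^{1/4}$ on $[-1,1]$. Evaluate it at $\theta=L$ by Lagrange interpolation. ∎

For a finite family $Z=(Z_k)$ of matrices indexed like gains, define the norms

$$\|Z\|_\circ=\sup_{|h|=1}\Big\|\sum_kh_kZ_k\Big\|_F,\qquad \|Z\|_\star=\max\Big\{\|Z\|_\circ,\ \Big\|\sum_kZ_kZ_k^\top\Big\|^{1/2},\ \Big\|\sum_kZ_k^\top Z_k\Big\|^{1/2}\Big\}.$$

They satisfy $\|(MZ_kM')_k\|_\star\le\|M\|\,\|M'\|\,\|Z\|_\star$.

**Lemma 8 (Sparse families).** *For every family $Z$ and every $W$ indexed like $G$,*

$$\|Z^\parallel\|_\star\le\Lambda\|Z\|_\circ,\qquad \Big\|\sum_kZ_k^\parallel W Z_k^\parallel\Big\|_F\le C\,\|Z\|_\circ^2\,N^{1/4}\,\|W\|_4 .$$

*Proof.* For $a\in I(\alpha)$ let $g_{\alpha a}=([Z_k]_{\alpha a})_k$. The matrix with these rows has norm $\|Z^\parallel\|_\circ\le\|Z\|_\circ$. Their Gram matrix $\Gamma$ therefore has norm at most $\|Z\|_\circ^2$.

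Each absolute row sum of $\sum_kZ^\parallel_kZ_k^{\parallel\top}$ is bounded by a sum of at most $\Lambda^2$ moduli of entries of $\Gamma$. The same holds for $\sum_kZ_k^{\parallel\top}Z^\parallel_k$. This proves the first bound.

The entry $(\alpha,b)$ of $\sum_kZ^\parallel_kWZ^\parallel_k$ is $\sum W_{a\beta}\Gamma_{\alpha a,\beta b}$, taken over the at most $\Lambda^2$ pairs $(a,\beta)$ with $a\in I(\alpha)$ and $b\in I(\beta)$. Each $(a,\beta)$ occurs for at most $\Lambda^2$ pairs $(\alpha,b)$. Two applications of the Cauchy–Schwarz inequality give

$$\Big\|\sum_kZ_k^\parallel WZ_k^\parallel\Big\|_F^2\le\Lambda^2\sum W_{a\beta}^2\,\Gamma_{\alpha a,\beta b}^2\le\Lambda^3\,\|W\|_4^2\,\|\Gamma\|_4^2 .$$

Finally, $\Gamma$ has at most $\Lambda^2N$ rows, each of Euclidean norm at most $\|\Gamma\|$. Thus $\|\Gamma\|_4^4\le\Lambda^2N\|\Gamma\|^4$. ∎

The last lemma concerns Example 3. Call a matrix *$c$-sparse* if each row and column has at most $c$ nonzero entries, all of modulus at most $c$. Let $\mathcal E_R$ be the Frobenius-orthogonal projection onto the span of the $R$ band projectors. Put $Y^\circ=Y-\mathcal E_RY$.

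**Lemma 9 (Uniform freeness).** *Fix $R$, $c$, and polynomials $f_1,\dots,f_k$ with $\int f_i\,d\nu=0$. Let $X_i=V\operatorname{diag}(f_i(\varphi_l,\psi_l))V^\top$. Almost surely, as $N\to\infty$,*

$$\sup_{Y_1,\dots,Y_k\ c\text{-sparse}}\ \frac1N\big|\operatorname{tr}\big(X_1Y_1^\circ X_2\cdots Y_{k-1}^\circ X_kY_k\big)\big|\to0 .$$

*Proof.* We use two standard facts about independent Haar orthogonal matrices $U_1,\dots,U_R$ of size $m$.

- *Asymptotic freeness* [24]. Consider the $R+1$ families formed by bounded deterministic matrices and by their conjugates under each $U_r$. Take a product whose factors have normalized traces tending to zero, with adjacent factors from different families. Its expected normalized trace tends to zero.
- *Concentration* [25, Thm. 5.17]. Consider a function on $SO(m)^R$ that is $\ell$-Lipschitz in the Frobenius metric. It deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-c'm\varepsilon^2/\ell^2}$, for $m\ge3$ and an absolute $c'>0$.

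Condition on the eigenvalues. Almost surely, their empirical moments in each band converge to those of $\nu$. Work in the eigenbasis of $S$ and discard the fewer than $R$ leftover coordinates, at a cost of $O(1/N)$.

Each $X_i$ is now block diagonal. The trace is a sum over $r_1,\dots,r_k$ of traces of

$$X_1^{r_1}(Y_1^\circ)^{r_1r_2}X_2^{r_2}\cdots X_k^{r_k}Y_k^{r_kr_1}.$$

Split each $Y$-block into a scalar and a traceless part. For $i<k$, the scalar part vanishes if $r_i=r_{i+1}$. Every resulting product is therefore covered by asymptotic freeness. The expectation tends to zero for every deterministic sequence of $c$-sparse matrices, and hence uniformly over them.

Changing the sign of a basis vector does not change $X_i$, so we may take $U_r\in SO(m)$. The normalized trace is $O(N^{-1/2})$-Lipschitz in the $U_r$. A deviation of fixed size thus has probability $e^{-\Omega(N^2)}$. The $c$-sparse matrices have spectral-norm nets of any fixed precision with $e^{O(N\log N)}$ elements. A union bound and the Borel–Cantelli lemma finish the proof. ∎

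## Appendix B. Proof of Linear Equivalence

The mean response of a nonlinear controller is the response of some causal gain $K_0$, which need not be admissible. We reveal the disturbance gradually to connect $K_0$ to the Jacobian of the controller, which is admissible. We then bound how far this path leaves $\mathcal K$.

**Proof of Theorem 2.** Write $z=\Sigma^{1/2}\omega$ with $\omega$ standard Gaussian. In Steps 1–3, assume that the $\Phi_\alpha$ are $C^2$ with Hessians of norm at most $\vartheta\ge1$. The constants $C$ do not depend on $\vartheta$.

*Step 1: the random linearization.* Let $D=\nabla\Phi(y)$, viewed as a function of $\omega$. Then $D\in\mathcal K$ and $\|D\|\le C$. Differentiating $y=z+G\Phi(y)$ gives

$$\partial y/\partial z=(I-GD)^{-1},\qquad \partial u/\partial z=Q(D).$$

For a direction $h$ in the space of $\omega$, sparsity gives

$$\|\partial_hD\|_F^2\le\vartheta^2\sum_\alpha|(\partial_hy)_{I(\alpha)}|^2\le C\vartheta^2|h|^2 .$$

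All $\partial_kD$ lie in $\mathcal K$, so Lemma 8 gives $\|(\partial_kD)_k\|_\star\le C\vartheta$. By (9), also $\|(\partial_kQ(D))_k\|_\star\le C\vartheta$.

*Step 2: interpolation.* Realize $\omega$ as the endpoint of a Brownian motion $(\omega_s)_{s\in[0,1]}$ with filtration $\mathcal F_s$. Define

$$Q_s=\mathbb E[Q(D)\mid\mathcal F_s],\qquad K_s=Q_s(I+GQ_s)^{-1},\qquad W_s=G+GQ_sG .$$

All three have norm at most $C$. We have $Q(K_s)=Q_s$ and $K_1=D$, and $K_0$ is deterministic. Since $W_s=\mathbb E[W(D)\mid\mathcal F_s]$, Lemma 7 and Jensen's inequality give

$$\|W_s^\perp\|_4\le C\delta N^{1/4}. \tag{10}$$

By the Clark–Ocone formula, $dQ_s=\sum_kY_k\,d\omega_s^k$ with $Y_k=\mathbb E[\partial_kQ(D)\mid\mathcal F_s]$. The map $f(Q)=Q(I+GQ)^{-1}$ is polynomial on causal matrices, and

$$f(Q+Y)-f(Q)=(I+QG)^{-1}Y(I+GQ+GY)^{-1}.$$

The term linear in $Y$ is $Z=(I+QG)^{-1}Y(I+GQ)^{-1}$. The quadratic term is $-Z(G+GQG)Z$. Itô's formula therefore gives

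$$dK_s=\sum_kZ_k\,d\omega_s^k-\sum_kZ_kW_sZ_k\,ds,\qquad Z_k=(I+Q_sG)^{-1}Y_k(I+GQ_s)^{-1}. \tag{11}$$

The $Z_k$ are causal, and $\|Z\|_\star\le C\vartheta$ by Step 1.

*Step 3: the inadmissible part.* Since $K_1^\perp=0$, integrating (11) yields

$$K_0^\perp+\int_0^1\sum_kZ_k^\perp\,d\omega_s^k=\int_0^1\Big(\sum_kZ_kW_sZ_k\Big)^\perp ds .$$

Let $\Pi_\ell$ keep the entries $(\alpha,a)$ with $t(\alpha)-t(a)\le\ell$. Itô's isometry and the Cauchy–Schwarz inequality give

$$e_\ell^2:=\|\Pi_\ell K_0^\perp\|_F^2+\mathbb E\int_0^1\sum_k\|\Pi_\ell Z_k^\perp\|_F^2\,ds\ \le\ \mathbb E\int_0^1\Big\|\Pi_\ell\Big(\sum_kZ_kW_sZ_k\Big)^\perp\Big\|_F^2ds .$$

The matrix $W_s$ has a delay of at least one step, so $e_0=0$. For $\ell\ge1$, decompose

$$Z_kW_sZ_k=Z_k^\parallel W_s^\parallel Z_k^\parallel+Z_k^\parallel W_s^\perp Z_k^\parallel+Z_k^\parallel W_sZ_k^\perp+Z_k^\perp W_sZ_k .$$

The first term lies in $\mathcal K$ by (7), so it does not contribute. The sum over $k$ of the second has Frobenius norm at most $C\vartheta^2\delta\sqrt N$, by Lemma 8 and (10).

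Under $\Pi_\ell$, the delay lets us replace $Z_k^\perp$ by $\Pi_{\ell-1}Z_k^\perp$ in the last two terms. Write each sum over $k$ as a block row times a block column. The bounds on $\|Z^\parallel\|_\star$ and $\|Z\|_\star$ then bound its Frobenius norm by

$$C\vartheta\Big(\sum_k\|\Pi_{\ell-1}Z_k^\perp\|_F^2\Big)^{1/2}.$$

Consequently $e_\ell\le C\vartheta^2\delta\sqrt N+C\vartheta e_{\ell-1}$. By induction,

$$\|K_0^\perp\|_F\le e_{T-1}\le C\vartheta^T\delta\sqrt N .$$

Take $K=K_0^\parallel$, so that $\|K\|\le C$. Gaussian integration by parts gives $\mathbb E[u^\Phi\omega^\top]=Q(K_0)\Sigma^{1/2}$. Together with (9), this yields

$$\big\|\mathbb E[(u^\Phi-u^K)\omega^\top]\big\|_F\le C\vartheta^T\delta\sqrt N. \tag{12}$$

*Step 4: Lipschitz controllers.* Convolve each $\Phi_\alpha$ with $\mathcal N(0,\eta^2I)$, where $0<\eta\le1$. The result is $L$-Lipschitz, has Hessian of norm at most $L/\eta$, and is uniformly within $C\eta$ of $\Phi_\alpha$. By induction on time, the action vector changes by at most $C\eta\sqrt N$ for every $z$.

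Apply Steps 1–3 to the smoothed controller. By Bessel's inequality, (12) then holds for $\Phi$ with right-hand side $C(\eta+\eta^{-T}\delta)\sqrt N$. Choose $\eta=\min\{1,\delta^{1/(T+1)}\}$, noting that $\delta\le C$. If $\delta=0$, let $\eta\to0$ and take a limit point of the gains.

*Step 5: the cost.* The expression inside the absolute value in (8) equals

$$\frac2N\Big\langle P_2^\top\big(P_1+P_2Q(K)\big)\Sigma^{1/2},\ \mathbb E[(u^\Phi-u^K)\omega^\top]\Big\rangle_F .$$

The first factor has Frobenius norm at most $C\sqrt N$. Step 4 gives (8), and (12) with $\vartheta=L$ gives the smooth case. ∎

**Proof of Corollary 3.** Let $J_T$ be the cost (2). Theorem 2 gives a gain with

$$J_T(K)\le J_\infty(\Phi)+C_T\delta_T^{1/(T+1)}.$$

Replace $K$ by $0$ if this lowers $J_T$. Then also $J_T(K)\le J_\infty(0)\le C$, so $\mathbb E|x(t)|^2\le CN/T$ at some deterministic time $t\le T$. Set the input to zero from that time on. Since $\|A\|\le\rho$, the remaining cost is at most $C/T$. ∎

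## Appendix C. Proof of the Necessary and Sufficient Condition

**Proof of Theorem 1(a).** Suppose the claim fails for some $\varepsilon$. Then there is a sequence, indexed by $k$, of $\Lambda$-bounded networks with $\delta\le1/k$, $\Lambda$-regular tasks, and controllers $\Phi$, such that

$$J(K)>J(\Phi)+\varepsilon/2\qquad\text{for all }K\in\mathcal K\text{ with }\|K\|\le k. \tag{13}$$

We construct controllers of almost the same cost whose Lipschitz constants are bounded in $k$. Limits below are taken as $k\to\infty$, and $o(N)$ means $N\cdot o(1)$.

For a random vector $X$, write $\|X\|_N=(\mathbb E|X|^2/N)^{1/2}$. Taking $K=0$ in (13) gives $J(\Phi)\le C$. Regularity then gives $\|u\|_N\le C$.

*Step 1: very large actions carry little information.* Put

$$m_k(M)=\frac1N\sum_\alpha\mathbb E\,u_\alpha^2\mathbf 1\{|u_\alpha|>M\}.$$

Pass to a subsequence along which $m_k(M)\to m(M)$ for every integer $M$. The function $m$ decreases to a limit $m(\infty)$. Choose integers $\bar M_k\to\infty$ slowly enough that $m_k(\bar M_k)\to m(\infty)$.

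Let $v_\alpha$ be the integer nearest to $u_\alpha$ if $|u_\alpha|>\bar M_k$, and zero otherwise. Let $\Phi^M_\alpha=\Phi_\alpha\mathbf 1\{|\Phi_\alpha|\le M\}$. The rounding affects $o(N)$ coordinates in expectation, so

$$\limsup\|u-v-\Phi^M(y)\|_N\le r(M):=\sqrt{m(M)-m(\infty)}. \tag{14}$$

Note that $r(M)\to0$ as $M\to\infty$.

For every $\theta>0$, the Shannon entropy of $v_\alpha$ is at most $\theta\,\mathbb E|v_\alpha|+\log\sum_{j\in\mathbb Z}e^{-\theta|j|}$. We also have $\sum_\alpha\mathbb E|v_\alpha|\le CN/\bar M_k$. Taking $\theta=\bar M_k^{1/2}$ gives

$$\operatorname{Ent}(v)=o(N). \tag{15}$$

*Step 2: a smooth controller.* Fix integers $M_0,\dots,M_{T-1}$ and $\eta\in(0,1)$, to be chosen independently of $k$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)$, and equal to one on $[-\frac{1-\eta}2,\frac{1-\eta}2]$. For a vector $\xi$ of shifts $\xi_a\in[0,1)$, define

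$$\Psi^\xi_\alpha(y)=\sum_{j\in\mathbb Z^{I(\alpha)}}\Phi_\alpha^{M_{t(\alpha)}}\big(\eta(j+\xi_{I(\alpha)})\big)\prod_{a\in I(\alpha)}\chi\big(y_a/\eta-\xi_a-j_a\big).$$

At most one term is nonzero at each $y$. Thus $|\Psi^\xi_\alpha|\le M_{t(\alpha)}$, and $\Psi_\alpha^\xi$ is Lipschitz uniformly in $k$ and $\xi$.

Write $z=\Sigma_0^{1/2}\omega+\sigma w$, where $\sigma^2=1/\Lambda$, $\Sigma_0=\Sigma-\sigma^2I$, and $\omega,w$ are independent standard Gaussian vectors. Define a second closed loop by

$$z'=\Sigma_0^{1/2}\omega'+\sigma w',\qquad y'=z'+Gu',\qquad u'=\Psi^\xi(y')+v .$$

Here $\omega',w'$ are standard Gaussian, the $\xi_a$ are uniform, and all of these are independent of each other and of $v$. For each fixed value of $(v,\xi)$, this is the closed loop of the admissible controller $\Psi^\xi+v$.

Let $\hat y_a$ be the point of $\eta(\xi_a+\mathbb Z)$ nearest to $y'_a$. Since $y_a'$ does not depend on $\xi_a$, the difference $\hat y_a-y'_a$ is conditionally uniform on $[-\eta/2,\eta/2]$.

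*Step 3: coupling the two loops.* List the coordinates of $\omega$, and then those of $y$ in order of time, as $\zeta_1,\zeta_2,\dots$. Let $\gamma_j$ be the law of $\zeta_j$ given $\zeta_{<j}$. For a coordinate of $\omega$ it is $\mathcal N(0,1)$. For $y_a$ it is $\mathcal N(\bar y_a,\sigma^2)$, where $\bar y=\Sigma_0^{1/2}\omega+Gu$. Define $\bar y'$ likewise.

Let $\pi_j$ be the law of $\zeta_j$ given $(\zeta_{<j},v)$. The chain rule for mutual information gives $\sum_j\mathbb E\operatorname{KL}(\pi_j\|\gamma_j)\le\operatorname{Ent}(v)$. By Pinsker's inequality, Cauchy–Schwarz and (15),

$$\sum_j\mathbb E\operatorname{TV}(\pi_j,\gamma_j)=o(N). \tag{16}$$

Now sample $v$ first and proceed along the list. At step $j$, draw $\zeta_j$ from $\pi_j$. Draw the corresponding new variables, $\omega'_j$ or $(w'_a,\xi_a)$, from their prescribed law independently of the past. Make the two draws so that $\zeta_j$ is maximally coupled with $\omega_j'$, respectively with $\hat y_a$. Each loop then has its correct law.

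By (16) and Gaussian fourth moments, $\|\omega-\omega'\|_N\to0$. The conditional law of $\hat y_a$ is within total variation $(|\bar y_a-\bar y'_a|+\eta)/\sigma$ of $\mathcal N(\bar y_a,\sigma^2)$.

Call $a$ *good* if $\hat y_a=y_a$ and $|\hat y_a-y_a'|\le\eta(1-\eta)/2$. The second condition fails with probability $\eta$. Put

$$p_t=\limsup\frac1N\sum_{t(a)\le t}\mathbb P(a\text{ is not good}),\qquad e_t=\limsup\|u(t)-u'(t)\|_N .$$

If all observations in $I(\alpha)$ are good, then $\Psi^\xi_\alpha(y')=\Phi_\alpha^{M_{t(\alpha)}}(y)$. Otherwise the two differ by at most $2M_{t(\alpha)}$. Using (14), (16) and the delay in $G$, we obtain

$$p_t\le C\Big(\eta+\sum_{t'<t}e_{t'}\Big),\qquad e_t\le r(M_t)+CM_t\sqrt{p_t}. \tag{17}$$

On good coordinates, $|z_a-z_a'|\le\eta+|[G(u-u')]_a|$. On the others we use Cauchy–Schwarz and Gaussian fourth moments. This gives

$$\limsup\|z-z'\|_N\le C\Big(\eta+\sum_te_t+p_T^{1/4}\Big). \tag{18}$$

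*Step 4: choice of parameters.* By (17) and (18), there is $\varepsilon_T\in(0,1)$ such that $\eta,e_0,\dots,e_{T-1}\le\varepsilon_T$ implies

$$\|P_1z'+P_2u'\|_N^2\le J(\Phi)+\varepsilon/4\qquad\text{for all large }k. \tag{19}$$

Proceed backward for $t=T-1,\dots,0$. First choose $M_t$ with $r(M_t)\le\varepsilon_{t+1}/2$. Then choose $\varepsilon_t\in(0,\varepsilon_{t+1}]$ so small that $\eta,e_0,\dots,e_{t-1}\le\varepsilon_t$ forces $CM_t\sqrt{p_t}\le\varepsilon_{t+1}/2$ in (17). Finally, set $\eta=\varepsilon_0$. Forward induction gives $e_t\le\varepsilon_{t+1}$ for every $t$, so (19) holds.

The left side of (19) is the average of $J(\Psi^\xi+v)$ over $(v,\xi)$. Hence some fixed value of $(v,\xi)$ has cost at most $J(\Phi)+\varepsilon/4$. Adding the constant $v$ does not affect Lipschitz constants. Theorem 2 now gives gains of norm bounded in $k$ with $J(K)\le J(\Phi)+\varepsilon/4+o(1)$. This contradicts (13). ∎

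**Proof of Theorem 1(b).** Constants may now depend on $\delta_0$. We embed order $N$ nearly independent signaling problems in the network.

*Step 1: removing the relay.* Let $K_0$ attain the maximum in Definition 2. Put $u'=u-K_0y$ and $z'=(I-GK_0)^{-1}z$. Then $y=z'+W(K_0)u'$. This substitution is a bijection on controllers and on linear controllers.

Since $u'=(I-K_0G)u-K_0z$, a regular task in the new variables is regular in the old ones, with a controlled constant. After enlarging $\Lambda$, we may therefore assume $\|G^\perp\|_4^4\ge\delta_0^4N$.

*Step 2: selecting channels.* Put $g^2=\delta_0^4/(2\Lambda^3)$. Since $\|G\|_F^2\le\Lambda^3N$, at least $\delta_0^4N/(2\Lambda^4)$ non-nested pairs $(a,\beta)$ have $|G_{a\beta}|\ge g$. For each, choose $\alpha$ and $b$ with $a\in I(\alpha)$ and $b\in I(\beta)\setminus I(\alpha)$. Then

$$t(b)\le t(\beta)<t(a)\le t(\alpha).$$

Every row and column of $G$ has at most $\Lambda^2/g^2$ entries of modulus at least $g$. Each action, and each element of a set $I(\alpha)\cup\{b\}$, is thus involved in boundedly many of these quadruples. The pigeonhole principle and a greedy selection leave at least $cN$ quadruples $(b_i,\beta_i,a_i,\alpha_i)$, with $c>0$, such that:

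- the $\beta_i$ are distinct and have a common time;
- the $\alpha_i$ are distinct and have a common time;
- the sets $O_i=I(\alpha_i)\cup\{b_i\}$ are disjoint.

Fix $\theta>0$, to be chosen below. Keep each quadruple independently with probability $\gamma=\min\{1,c\theta/(2\Lambda^3)\}$. Let $n$ be the number kept, and let $\Xi=\sum_{i\ne j}G_{a_i\beta_j}^2$ over those kept. Then $\mathbb E[n-\Xi/\theta]\ge\gamma cN/2$. We may thus fix a subfamily with

$$n\ge\gamma cN/2,\qquad \Xi\le\theta n .$$

*Step 3: the task.* Let $\omega$ be a standard Gaussian vector indexed by the observations. Set $z_{a_i}=M\omega_{b_i}+\omega_{a_i}$, and set $z_o=M\omega_o$ for every other observation $o$. Then $\omega_{a_i}=z_{a_i}-z_{b_i}$. Define

$$NJ=\sum_{i=1}^n\mathbb E(u_{\alpha_i}-\omega_{a_i})^2+\rho^2\sum_{\alpha\notin\{\alpha_1,\dots,\alpha_n\}}\mathbb E\,u_\alpha^2 .$$

This task is regular, with a constant depending only on $M$ and $\rho>0$.

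*Step 4: a nonlinear controller.* Let $[s]\in[-\Delta/2,\Delta/2)$ be the remainder of $s$ modulo $\Delta$. Take

$$u_{\beta_i}=-[y_{b_i}]/G_{a_i\beta_i},\qquad u_{\alpha_i}=[y_{a_i}],$$

and set all other actions to zero. By the ordering of times, $y_{b_i}=z_{b_i}$ and

$$u_{\alpha_i}=[\omega_{a_i}+\iota_i],\qquad \iota_i=\sum_{j\ne i}G_{a_i\beta_j}u_{\beta_j}.$$

The $u_{\beta_j}$ are independent, centered, and bounded by $\Delta/(2g)$. Hence $\sum_i\mathbb E\iota_i^2\le\theta n\Delta^2/(4g^2)$. Since $|s-[s]|\le2|s|\mathbf 1\{|s|\ge\Delta/2\}$,

$$|u_{\alpha_i}-\omega_{a_i}|\le5|\iota_i|+4|\omega_{a_i}|\,\mathbf 1\{|\omega_{a_i}|\ge\Delta/4\}.$$

With $\omega_0\sim\mathcal N(0,1)$, it follows that

$$NJ\le n\Big(32\,\mathbb E\,\omega_0^2\mathbf 1\{|\omega_0|\ge\Delta/4\}+(50\theta+\rho^2)\frac{\Delta^2}{4g^2}\Big).$$

Choose $\Delta$ large, and then $\theta$ and $\rho$ small, so that $NJ\le n/4$ for every $M$.

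*Step 5: linear controllers.* Take $M=2+3\Lambda/\rho$. Under a linear controller, $u$ is a linear function of $\omega$. Let $U$ be its matrix, with the rows $\alpha_1,\dots,\alpha_n$ replaced by zero. On every $I(\alpha_i)$ we have $y=z+GU\omega$.

Let $m_i$ be the squared Frobenius norm of the columns of $U$ indexed by $O_i$. These sets are disjoint, so

$$NJ\ge\sum_i\big(\mathbb E(u_{\alpha_i}-\omega_{a_i})^2+\rho^2m_i\big).$$

We show that every summand is at least $4/5$. This is clear if $\rho^2m_i\ge1$. Otherwise the columns $O_i$ of $GU$ form a matrix of norm at most $\Lambda/\rho$.

Write $u_{\alpha_i}=k^\top y_{I(\alpha_i)}$. Its coefficient $q$ on $\omega_{a_i}$ satisfies $|q|\le|k|(1+\Lambda/\rho)$. The vector $z_{I(\alpha_i)}$ depends on $\omega_{O_i\setminus\{a_i\}}$ through $M$ times a permutation matrix. The coefficients of $u_{\alpha_i}$ on these coordinates therefore have norm at least $|k|(M-\Lambda/\rho)\ge2|q|$. Thus

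$$\mathbb E(u_{\alpha_i}-\omega_{a_i})^2\ge(1-q)^2+4q^2\ge4/5 .$$

Together with Step 4, this gives $J^\star_{\rm lin}-J^\star\ge n/(2N)\ge\gamma c/4$. ∎

## Appendix D. Proofs for the Examples

**Proof of Proposition 4.** Let $K\in\mathcal K$ with $\|K\|\le1$. Expand the entry $(i,j)$ of the block $W(K)_{tt'}$ in the entries of $A_0,A_1,B_0,B_1$ and $K$. Each nonzero term yields a walk from $j$ to $i$ with at most $\kappa(t-t'-1)$ edges of $\mathcal G$ and at most $T$ edges of $\mathcal H$.

Suppose the entry is nonzero and not nested. By (6), erasing the loops of one such walk leaves a path containing an edge $e$ of $\mathcal H$. Every other such walk also uses $e$, since otherwise $e$ would lie on a cycle of length at most $2(\kappa+1)T$.

Deleting the entries of $A_1$ and $B_1$ on $e$ therefore makes this entry of $W(K)$ zero. The deletion changes $A$ and $B$ by at most $\varepsilon$ in norm, and hence $W(K)$ by at most $C\varepsilon$. So all entries of $W(K)^\perp$ have modulus at most $C\varepsilon$, and

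$$\|W(K)^\perp\|_4^4\le C\varepsilon^2\|W(K)\|_F^2\le C\varepsilon^2N. \qquad ∎$$

**Proof of Proposition 5.** Index the nodes by $\mathbb F_2^n$, so that $B_{ij}=N^{-1/2}(-1)^{i\cdot j}$. For $c\in\mathbb F_2^n$, take $u_k(1)=(-1)^{c\cdot k}x_k(1)$ and set all other gains to zero. Then

$$W(K)_{2,0}=B\operatorname{diag}\big((-1)^{c\cdot k}\big)B$$

is the permutation matrix of $j\mapsto j+c$.

By averaging over $c$, some choice has $\operatorname{dist}_{\mathcal G}(j+c,j)>3\kappa$ for all but $O(1)$ nodes $j$. For these nodes, $u_{j+c}(2)$ sees $x_{j+c}(2)$ but not $x_j(0)$. The corresponding unit entries are therefore not nested. ∎

**Proof of Theorem 6.** Fix a realization for which the empirical moments in all bands converge, and for which Lemma 9 holds for all $R,c,k$ and all centered monomials. This event has probability one.

For a bounded array indexed by $(R,N)$, let $\operatorname{Lim}$ denote a limit along nonprincipal ultrafilters, first in $N$ and then in $R$. The first ultrafilter may depend on $R$. It suffices to prove that $\operatorname{Lim}\delta=0$, $\operatorname{Lim}J^\star=j^\star$ and $\operatorname{Lim}J(h)=j(h)$ for every such limit.

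*Step 1: the limit algebra.* Consider arrays of $N\times N$ matrices of uniformly bounded norm, with trace $\tau(X)=\operatorname{Lim}N^{-1}\operatorname{tr}X$ and inner product $\tau(X^\top Y)$. Identify arrays at distance zero. Let $s,\varphi,\psi$ be the elements given by $S$, $V\operatorname{diag}(\varphi_k)V^\top$ and $B$.

The matrix $\mathcal E_RS$ is scalar on each band, and $N^{-1}\|S-\mathcal E_RS\|_F^2\le4/R+R/N$. Hence $s,\varphi,\psi$ commute and have joint law $\mu\otimes\nu$. In particular, $\operatorname{Lim}J(h)=j(h)$ for every filter, and so $\operatorname{Lim}J^\star\le j^\star$.

Call an element:

- *local of radius $r$* if it has a representative vanishing beyond graph distance $r$;
- *sparse* if it has a $c$-sparse representative for some $c$;
- *centered* if it is orthogonal to all polynomials in $s$.

Let $\mathcal E$ denote orthogonal projection onto the closed span of the polynomials in $s$. On polynomials in $(s,\varphi,\psi)$, it acts by integration against $\nu$.

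The orthogonal polynomials $q_n$ of $\mu$ can be normalized so that $q_n(S)$ counts nonbacktracking walks of length $n$ [26]. Only $o(N)$ nodes are near a cycle of bounded length. Hence $\tau(Yq_n(s))=0$ if $Y$ is local of radius $r<n$. It follows that $\mathcal EY$ is a polynomial of degree at most $r$.

The same argument applies at fixed $R$, after the limit in $N$. There the band projectors lie in the closed span of the polynomials in $s$, because they are indicators of quantile intervals of $\mu$. The norm of $\mathcal E_RY$ is thus at most that of the projection of $Y$ onto $q_0(s),\dots,q_r(s)$. Taking the limit in $R$ shows that the array $\mathcal E_RY$ is zero whenever $Y$ is local and centered.

Lemma 9 now gives

$$\tau(X_1Y_1X_2\cdots X_kY_k)=0 \tag{20}$$

whenever $k\ge1$, the $X_i$ are centered polynomials in $(s,\varphi,\psi)$, the elements $Y_1,\dots,Y_{k-1}$ are local and centered, and $Y_k$ is sparse. Indeed, write $X_i=\sum_lf_{il}(\varphi,\psi)s^l$ with $\int f_{il}\,d\nu=0$, and absorb each $s^l$ into $Y_i$.

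*Step 2: the filter associated with a gain.* Let $K$ be any uniformly bounded array of gains in $\mathcal K$, viewed as a block matrix indexed by times. We use the coherent-potential construction of [14]. For a filter $h$, put

$$g=\mathcal E\,W(h),\qquad X=W(h)-g,\qquad \Theta=(K-h)\big(I-g(K-h)\big)^{-1},$$

where $\mathcal E$ acts blockwise.

Since $\deg p\le\kappa$, the block $W(h)_{tt'}$ is a polynomial of degree at most $\kappa(t-t'-1)$ in $s$. So $g_{tt'}$ is local of that radius. Adding radii along products shows that $\Theta_{tt'}$ is local of radius $\kappa(t-t'+1)$.

The block $\Theta_{tt'}$ equals $K_{tt'}-h_{tt'}$ plus terms that involve only blocks of $h$ of lag less than $t-t'$. By induction on the lag, we can choose $h$ so that $\mathcal E\Theta=0$. Step 1 ensures that this $h$ satisfies the degree bounds in (5).

Close the loop first with $h$ and then with $K-h$. Since $I-W(h)(K-h)=(I-X\Theta)\big(I-g(K-h)\big)$, we obtain

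$$Q(K)=Q(h)+(I-hG)^{-1}\Omega\,(I-Gh)^{-1},\qquad W(K)=W(h)+W(h)\,\Omega\,W(h), \tag{21}$$

where $\Omega=\Theta+\Theta X\Theta+\Theta X\Theta X\Theta+\cdots$ is a finite sum.

*Step 3: the index vanishes.* Let $K$ attain the maximum in Definition 2. By (21), $W(K)$ equals $g+g\Theta g$ plus terms containing $X$. By (20) and cyclicity of $\tau$, the blocks of those terms are orthogonal to every sparse element. The block $(g+g\Theta g)_{tt'}$ is local of radius $\kappa(t-t'-1)$.

Let $Y$ keep the entries of $W(K)_{tt'}$ that lie beyond this radius and have modulus at least $\varepsilon$. Since $W(K)$ has bounded norm, $Y$ is sparse. Hence

$$\tau(Y^\top Y)=\tau\big(Y^\top W(K)_{tt'}\big)=0 .$$

By (6), the remaining non-nested entries contribute at most $C\varepsilon^2$ to $\delta^4$. Letting $\varepsilon\to0$ gives $\operatorname{Lim}\delta=0$.

*Step 4: the filter is no worse.* Return to an arbitrary bounded array $K$. We claim that $\tau(f\,\Omega_{tt'})=0$ for every polynomial $f$ in $(s,\varphi,\psi)$.

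For $f-\mathcal Ef$, this is (20). For $\mathcal Ef$, the term $\Theta$ contributes zero because it is centered. In every other term, cyclicity merges the last block of $\Theta$, the factor $\mathcal Ef$, and the first block of $\Theta$ into one sparse factor. Then (20) applies again, which proves the claim.

Write $z=G_0w$, where $G_0$ has blocks $A^{t-t'}$ for $t\ge t'$. Then

$$J(K)=N^{-1}\big\|\big(P_1+P_2Q(K)\big)G_0\big\|_F^2 .$$

All blocks of $P_1,P_2,G_0,G$ and $h$ are polynomials in $(s,\varphi,\psi)$. Substitute (21) and expand the square. The cross term vanishes by the claim, so

$$\operatorname{Lim}J(K)\ge j(h)\ge j^\star .$$

Finally, Step 3 and Theorem 1(a) provide, for every $\varepsilon>0$, a uniformly bounded array of gains with $\operatorname{Lim}J(K)\le\operatorname{Lim}J^\star+\varepsilon$. Therefore $\operatorname{Lim}J^\star\ge j^\star$. ∎

## References

[1] F. Gama and S. Sojoudi, "Distributed linear-quadratic control with graph neural networks," arXiv:2103.08417, 2021.

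[2] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[3] S. Mitter and A. Sahai, "Information and control: Witsenhausen revisited," in *Learning, Control and Hybrid Systems*, Springer, 1999.

[4] F. Yang and N. Matni, "Communication topology co-design in graph recurrent neural network based distributed control," arXiv:2104.13868, 2021.

[5] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[6] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[7] M. C. Rotkowitz and N. C. Martins, "On the nearest quadratically invariant information constraint," arXiv:1109.6259, 2011.

[8] R. Srikant and T. Başar, "Asymptotic solutions to weakly coupled stochastic teams with nonclassical information," *IEEE Trans. Autom. Control*, vol. 37, 1992.

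[9] J. Arabneydi and A. Mahajan, "Linear quadratic mean field teams: Optimal and approximately optimal decentralized solutions," arXiv:1609.00056, 2016.

[10] M. Huang and X. Yang, "Linear quadratic mean field social optimization: Asymptotic solvability and decentralized control," arXiv:2012.15468.

[11] Y. Lu and T. Li, "Linear optimality in the Witsenhausen's counterexample," arXiv:2610.25853, 2026.

[12] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551, 2022.

[13] F. Yang, F. Gama, S. Sojoudi, and N. Matni, "Distributed optimal control of graph symmetric systems via graph filters," arXiv:2210.15847, 2022.

[14] P. Soven, "Coherent-potential model of substitutional disordered alloys," *Phys. Rev.*, vol. 156, 1967.

[15] W. Metzner and D. Vollhardt, "Correlated lattice fermions in $d=\infty$ dimensions," *Phys. Rev. Lett.*, vol. 62, 1989.

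[16] R. Dudeja, Y. M. Lu, and S. Sen, "Universality of approximate message passing with semirandom matrices," *Ann. Probab.*, vol. 51, 2023.

[17] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729, 2026.

[18] R. Bauerschmidt, T. Bodineau, and B. Dagallier, "Stochastic dynamics and the Polchinski equation: An introduction," *Probab. Surveys*, vol. 21, 2024.

[19] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[20] M. I. Kadec and A. Pełczyński, "Bases, lacunary sequences and complemented subspaces in the spaces $L_p$," *Studia Math.*, vol. 21, 1962.

[21] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[22] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. Math.*, vol. 182, 2015.

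[23] B. D. McKay, "The expected eigenvalue distribution of a large regular graph," *Linear Algebra Appl.*, vol. 40, 1981.

[24] B. Collins and P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," *Commun. Math. Phys.*, vol. 264, 2006.

[25] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[26] S. Sodin, "Random matrices, nonbacktracking walks, and orthogonal polynomials," *J. Math. Phys.*, vol. 48, 2007.
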